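\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ps}{\mathbb{P}^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cb}{C_{\mathtt{blocking}}}
\newcommand{\Cs}{C_{\mathtt{sweep}}}
\DeclareMathOperator{\Var}{Var}

\title{The worst-case cost of blocking for sampling diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

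\begin{document}
\maketitle

\begin{abstract}
A blocked sampler draws a diffusion bridge of duration $T$ by repeatedly resampling short overlapping segments. Measuring cost through the relaxation time, Mider, Jenkins, Pollock and Roberts obtained the rates $T^3$ for Brownian motion and $T$ for the Ornstein--Uhlenbeck process, and gave numerical evidence that their conclusions reach beyond linear diffusions. We determine what can be guaranteed for diffusions with unit volatility and a bounded gradient drift with bounded derivative, when the drift, the end-points and the block length are fixed and $T\to\infty$. In one dimension the cost is always $e^{o(T)}$, and the worst case obeys an exact integral test: if $h(T)/T$ is non-increasing, some drift has cost at least $e^{h(T)}$ for all large $T$ if and only if $\int^\infty h(T)/(T^2\log\log T)\dd T<\infty$. The lower bound holds for every number of equidistant anchors. Explicit drifts give cost $\exp\{\Theta(T^\gamma)\}$ for each $\gamma\in(0,1)$. Every ergodic scalar diffusion in the class has cost $T^{\mathcal{O}(\log T)}$, whereas in two dimensions there is an exponentially ergodic one whose cost is exponential in $T$.

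\medskip\noindent\textbf{Keywords:} Blocking, Diffusion bridge, Markov chain Monte Carlo, Metastability, Relaxation time
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian inference for a discretely observed diffusion often proceeds by filling in the path between observations \citep{RS01}. We consider diffusions on $\RR^d$ of the form
\begin{equation}\label{eq:sde}
 \dd X_t=b(X_t)\dd t+\dd W_t,\qquad X_0=x_0,\quad t\in[0,T].
\end{equation}
We write $p_t$ for the transition density and $\Ps$ for the law of the \emph{bridge} obtained by conditioning on $X_T=x_T$. The following assumption is in force throughout.

\begin{assumption}\label{as:drift}
The drift is a gradient, $b=\nabla A$. It is continuously differentiable, and both $b$ and its first derivatives are bounded.
\end{assumption}

Short bridges can then be drawn exactly by rejection on path-space \citep{BR05}, but the cost of doing so can grow exponentially with $T$. \emph{Blocking} \citep{SP97} places $m$ anchors in $(0,T)$ at spacing $\delta=T/(m+1)$ and runs a Gibbs sampler, each step of which redraws a segment of length $2\delta$. Every step is cheap, but successive paths are dependent.

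\citet{MJPR} quantified this trade-off by multiplying the cost of a sweep by the relaxation time. Using the theory of Gaussian Gibbs samplers \citep{RS97,PS99}, they proved that for fixed $\delta$ the cost is $\mathcal{O}(T^3)$ for Brownian motion and $\mathcal{O}(T)$ for the Ornstein--Uhlenbeck process. Experiments with a sinusoidal drift led them to suggest that the cubic rate also applies to non-Gaussian, non-ergodic diffusions, and they recommend taking $m$ proportional to $T$. This raises two questions. How far can a polynomial guarantee be extended? Does blocking at least always remove the exponential cost?

In this article we find the worst case under Assumption~\ref{as:drift}. The cost $\Cb(T,m)$ is defined in Section~\ref{sec:analysis}. For a fixed spacing $\delta>0$ and $T\in\{2\delta,3\delta,\dots\}$ we abbreviate $C_\delta(T):=\Cb(T,T/\delta-1)$. All results hold for each of the checkerboard, lexicographic and random schemes. Neither the drift nor the end-points may vary with $T$. A function is called \emph{smooth} if it and its derivatives of every order are bounded.

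\begin{theorem}\label{thm:main}
Let $d=1$ and $\delta>0$.
\begin{enumerate}
\item[(i)] For every drift satisfying Assumption~\ref{as:drift} and all fixed end-points,
\[
 \log C_\delta(T)=o(T)\qquad\text{and}\qquad \sum_{n\ge3}\frac{\log C_\delta(n\delta)}{n^2\log\log n}<\infty .
\]
\item[(ii)] Let $h>0$ be such that $h(T)/T$ is non-increasing and
\begin{equation}\label{eq:test}
 \int^\infty\frac{h(T)}{T^2\log\log T}\dd T<\infty .
\end{equation}
There is a smooth drift with $0<b\le1$ such that, for $x_0=x_T=0$ and all large $T$,
\begin{equation}\label{eq:lower}
 \inf_{m\ge1}\Cb(T,m)\ge e^{h(T)} .
\end{equation}
\item[(iii)] For every function $h(T)=o(T)$ there is a smooth drift with $0<b\le1$ such that, for $x_0=x_T=0$, \eqref{eq:lower} holds for infinitely many $T\in\delta\mathbb{N}$.
\end{enumerate}
\end{theorem}

By (i), condition \eqref{eq:test} is also necessary in (ii). For instance, for each $\epsilon>0$ a single scalar diffusion can have cost at least $\exp\{T/(\log T\,(\log\log T)^\epsilon)\}$ for all large $T$. None has cost at least $\exp\{\epsilon T/\log T\}$ for all large $T$. The argument behind (i) gives much more when the transition density is not too small.

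\begin{theorem}\label{thm:ergodic}
Let $d=1$, let Assumption~\ref{as:drift} hold, and fix $\delta$ and the end-points. There is a constant $C$ such that, for large $T$,
\[
 C_\delta(T)\le\frac{T^{C\log T}}{p_T(x_0,x_T)} .
\]
In particular $C_\delta(T)\le T^{\mathcal{O}(\log T)}$ if the diffusion is ergodic, that is, if $\int e^{2A}<\infty$.
\end{theorem}

Polynomial cost already fails for a simple repulsive drift that vanishes at infinity.

\begin{theorem}\label{thm:explicit}
Let $\gamma\in(0,1)$, $\beta=(1-\gamma)/(1+\gamma)$, $x_0=x_T=0$ and
\begin{equation}\label{eq:explicit}
 b(x)=x\,(1+x^2)^{-(1+\beta)/2},\qquad x\in\RR .
\end{equation}
There is $c>0$ such that $\inf_{m\ge1}\Cb(T,m)\ge e^{cT^\gamma}$ for large $T$. For each fixed $\delta$ we have $\log C_\delta(T)=\Theta(T^\gamma)$.
\end{theorem}

In the plane, both of our upper bounds fail.

\begin{theorem}\label{thm:plane}
There is a smooth gradient drift on $\RR^2$ for which \eqref{eq:sde} is ergodic with a spectral gap and, for $x_0=x_T=0$ and each fixed $\delta$, $C_\delta(T)\ge e^{T/200}$ for all large $T$.
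\end{theorem}

\begin{remark}
The relaxation time is sensitive to traps of small probability, and the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:plane} exploit this. In Theorem~\ref{thm:explicit} the sampler is instead caught in one of two equally likely modes, so the slowdown is present even in a stationary run.
\end{remark}

The closest work on non-Gaussian targets concerns discrete models. For a lattice path repelled by a line, \citet{CMT08} and \citet{CLMST12} identified a bottleneck between positive and negative paths and proved polynomial lower and upper bounds on the relaxation time. Theorem~\ref{thm:explicit} uses a bottleneck of the same kind. Exponential relaxation times are known for polymers whose boundary heights or external force are scaled with their length \citep{LT15,LY22}. \citet{H13} used winding numbers to obstruct path integral Monte Carlo, for Hamiltonians depending on a size parameter, and also gave some upper bounds on equilibration times. Theorem~\ref{thm:plane} borrows the winding obstruction and realises it at all scales in one diffusion. \citet{LN26} bound the spectral gap of a Gibbs sampler for finite-state bridges under a Doeblin condition, which is unavailable on $\RR^d$ under Assumption~\ref{as:drift}. We know of no earlier superpolynomial lower bound for blocking with a fixed drift and fixed end-points, nor of a subexponential upper bound for the whole scalar class.

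Section~\ref{sec:blocking} fixes notation, Section~\ref{sec:analysis} develops the upper bounds, and Section~\ref{sec:examples} describes the examples. Proofs are in the appendices.

\section{Blocking}\label{sec:blocking}

Let $n=m+1$ and $t_i=i\delta$, so that $T=n\delta$. The times $t_1,\dots,t_m$ are the \emph{anchors} and the values $X_{t_1},\dots,X_{t_m}$ are the \emph{knots}. We write $\pi$ for the law of the knots under $\Ps$. The $i$th \emph{block} is the interval $(t_{i-1},t_{i+1})$. To update it is to redraw the path on it from its conditional law under $\Ps$ given the rest of the path. This acts on $L^2(\Ps)$ as an orthogonal projection $P_i$. By the Markov property, $P_i$ maps functions of the knots to functions of the knots, and $P_iP_j=P_jP_i$ if $|i-j|\ge2$.

\begin{definition}[\citealp{RS97,MJPR}]
A \emph{sweep} consists of $m$ updates. The \emph{checkerboard} scheme updates the odd blocks and then the even blocks. The \emph{lexicographic} scheme updates blocks $1,\dots,m$ in turn. The \emph{random} scheme chooses its $m$ blocks independently and uniformly.
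\end{definition}

For $m=1$ all three schemes reduce to rejection sampling without blocking. For $m\ge2$ every block has length at most $2T/3$.

Let $\phi=\frac12(|b|^2+\operatorname{div}b)$, which is bounded, and let $q_t$ be the $\mathcal{N}(0,tI)$ density. By Girsanov's theorem, $\Ps$ has density proportional to $\exp\{-\int_0^T\phi(X_s)\dd s\}$ with respect to the Brownian bridge, and
\begin{equation}\label{eq:K}
 p_t(x,y)=e^{A(y)-A(x)}K_t(x,y),\qquad K_t(x,y):=q_t(y-x)\,\EE\exp\Big\{-\int_0^t\phi(B_s)\dd s\Big\},
\end{equation}
where $B$ is a Brownian bridge from $x$ to $y$. The kernels $K_t$ are symmetric. They form a contraction semigroup on $L^2(\RR^d)$, because the transition semigroup is a contraction on $L^2(e^{2A}\dd x)$. Moreover
\begin{equation}\label{eq:gauss}
 e^{-t\|\phi\|_\infty}q_t(y-x)\le K_t(x,y)\le e^{t\|\phi\|_\infty}q_t(y-x).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the drift, on the end-points and, when it is fixed, on $\delta$. They never depend on $T$ or $m$.

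\section{Computational analysis}\label{sec:analysis}

\subsection{Cost of a single sweep}

A block $J$ is updated by proposing Brownian bridges $B$ and accepting with probability $\exp\{-\int_J(\phi(B_s)-\inf\phi)\dd s\}$. We charge $1+|J|$ for each proposal and let $\Cs(T,m)$ be the expected cost of a sweep in stationarity. Thus $\Cs\ge m$. For fixed $\delta$ the acceptance probability is bounded below, so $\Cs=\Theta(T)$.

\subsection{Cost of multiple sweeps}

The convergence rate $\rho$ is the spectral radius of a sweep acting on the mean-zero functions in $L^2(\pi)$, and the \emph{relaxation time} is $\cT=-1/\log\rho$. We set
\[
 \Cb(T,m):=(1+\cT)\,\Cs(T,m).
\]
This is the cost of \citet{MJPR}, except that we charge for at least one sweep and at least one unit per proposal. For fixed $\delta$, all our theorems hold equally with $\cT$ in place of $C_\delta$, up to the constants in the exponents.

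Put $\cE(f)=\sum_{i=1}^m\|f-P_if\|^2$, with norms taken in $L^2(\Ps)$. Let $\kappa$ be the least constant such that $\Var f\le\kappa\,\cE(f)$ for all $f\in L^2(\pi)$. It controls all three schemes.

\begin{lemma}\label{lem:schemes}
For $m\ge2$ and each scheme, $\kappa/3-1\le\cT\le2m^2\kappa$.
\end{lemma}

Our lower bounds use the following form of the conductance bound.

\begin{lemma}\label{lem:neck}
Let $m\ge2$ and let $\cS,\cB$ be measurable sets of paths. Suppose that whenever two paths agree outside a block and exactly one is in $\cS$, at least one is in $\cB$. Then
\[
 \Cb(T,m)\ge\frac{\Ps(\cS)(1-\Ps(\cS))}{9\,\Ps(\cB)} .
\]
\end{lemma}

For the rest of this section let $d=1$, fix $\delta$, and take $n$ large. Write $K=K_\delta$ and $D=4\sqrt{\delta\log n}$, so that $D\ge|x_0-x_T|$. For $R\ge1$ let $\theta(R)$ be the norm of the operator with kernel $K$ on $L^2([x_0-R,x_0+R])$. It is non-decreasing in $R$, and $0<\theta(1)\le\theta(R)\le1$. All our upper bounds follow from the next result.

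\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:drift}, with $d=1$ and with $\delta$ and the end-points fixed, for large $n$
\[
 \kappa\le n^{C\log n}\,\frac{\theta(nD)^n}{K_T(x_0,x_T)} .
\]
\end{proposition}

The proof is a flow argument in the sense of \citet{S92}. We turn one configuration of knots into an independent one by deleting the entries of the first while inserting those of the second, much as \citet{CS20} do for uniform random trees. Here the weights are inhomogeneous in space, and the difficulty is to find an order of deletion that never concentrates the flow.

A \emph{string} is a vector $z=(z_1,\dots,z_l)$ with $l\ge0$. We always append $z_0=x_0$ and $z_{l+1}=x_T$. The \emph{steps} of $z$ are the numbers $|z_i-z_{i-1}|$, $1\le i\le l+1$, and its \emph{weight} is
\[
 w(z)=\frac{1}{K_T(x_0,x_T)}\prod_{i=1}^{l+1}K(z_{i-1},z_i).
\]
On $\RR^m$, $w$ is the density of $\pi$. A random string of fixed length is \emph{$\Lambda$-dominated on an event $E$} if its law restricted to $E$ has density at most $\Lambda w$.

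The first lemma says that block updates can imitate, at polynomial cost, the deletion of an entry in one place and the insertion of another elsewhere.

\begin{lemma}\label{lem:transfer}
Let $\xi,\xi'\in\RR^m$ and $\zeta\in\RR^{m-1}$ be $\Lambda$-dominated on $E$. Suppose that on $E$ the string $\zeta$ is obtained from each of $\xi,\xi'$ by deleting one entry, at a possibly random position. Then for all $f\in L^2(\pi)$,
\[
 \EE[(f(\xi)-f(\xi'))^2;E]\le Cn\Lambda\,\cE(f).
\]
\end{lemma}

Let $G\subset\RR^m$ be the set of strings all of whose steps are at most $D$. The sampler cannot be trapped outside $G$:

\begin{lemma}\label{lem:escape}
For large $n$ and all $f\in L^2(\pi)$, $\ \pi(f^2\one_{G^c})\le Cn^2\cE(f)+\frac14\pi(f^2)$.
\end{lemma}

The last lemma is where one-dimensionality matters most. A \emph{run} is a maximal set of consecutive deleted positions.

\begin{lemma}\label{lem:order}
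The entries of any $z\in G$ can be deleted one at a time, in an order depending measurably on $z$, so that at every stage the remaining string has all steps at most $D$ and there are at most $\log_2n$ runs.
\end{lemma}

Each run will cost a power of $n$, which explains the factor $n^{C\log n}$ in Proposition~\ref{prop:upper}.

\section{Examples}\label{sec:examples}

\subsection{A repulsive drift}

For the drift \eqref{eq:explicit}, $\phi$ is positive and decays like $|x|^{-2\beta}$. The bridge therefore makes one long excursion, of either sign. Changing that sign requires a return to the origin far from both ends.

\begin{proposition}\label{prop:zero}
For \eqref{eq:explicit} we have $-\log p_T(0,0)=\Theta(T^\gamma)$ as $T\to\infty$. For $x_0=x_T=0$ and large $T$,
\[
 \Ps\big(X_t=0\text{ for some }t\in[T/8,7T/8]\big)\le e^{-cT^\gamma}.
\]
\end{proposition}

\begin{remark}
Consider any sequence of random paths, each with law $\Ps$, in which consecutive paths differ only on an interval of length at most $2T/3$. Consecutive paths agree somewhere in $[T/8,7T/8]$. Hence the sign of $X_{T/2}$ changes within $N$ updates with probability at most $(N+1)e^{-cT^\gamma}$. Subject to that bound on block length, this covers irregular anchors, arbitrary update orders, Metropolis steps, and adaptive rules that preserve $\Ps$.
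\end{remark}

\subsection{A ladder of wells}

To reach the threshold \eqref{eq:test} we prescribe $\phi$ and solve for the drift. Let $(\epsilon_j)$ and $(T_j)$ be positive sequences such that $(\epsilon_j)$ is non-increasing and
\begin{equation}\label{eq:seq}
 \sum_j\epsilon_j<\infty,\qquad \epsilon_{j+1}\ge\epsilon_j/2,\qquad T_{j+1}/T_j\to\infty,\qquad \epsilon_j\ge T_j^{-1/10}\ \text{ for large }j .
\end{equation}
Put $r_j=T_j\sqrt{\epsilon_j}/100$ and $v_j=\sum_{i>j}\epsilon_i$, so that $r_{j+1}/r_j\to\infty$. Discard finitely many indices so that $v_j\le1/4$ and $r_{j+1}\ge10r_j\ge100$ for those that remain. Choose a smooth $V$ such that
\[
 V=v_j\ \text{ on }[r_j+1,3r_j-1],\qquad v_j\le V\le\tfrac12\ \text{ on }[r_j,3r_j],\qquad V=\tfrac12\ \text{ off }\textstyle\bigcup_j[r_j,3r_j].
\]
Let $b$ solve $b'=2V-b^2$ with $b=1$ on $(-\infty,0]$. Since $0<2V\le1$, the solution is global and $0<b\le1$. Differentiating the equation shows that $b$ is smooth, and $\phi=V$.

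\begin{proposition}\label{prop:wells}
For this drift and $x_0=x_T=0$, for all large $j$, all $T\in[T_j,\epsilon_j^{-1/4}T_j]$ and all $m\ge1$,
\[
 \Cb(T,m)\ge e^{\epsilon_jT/8}.
\]
\end{proposition}

A path that has reached the $j$th well must give up a gain of order $\epsilon_jT$ before it can withdraw from it. The depths $\epsilon_j$ have to be summable, but each well is effective over about $\log(1/\epsilon_j)$ dyadic scales of $T$. This is the origin of the factor $\log\log T$ in \eqref{eq:test}.

\subsection{An ergodic diffusion in the plane}\label{sec:plane}

Let $M\ge128$ be a constant to be chosen. For $j\ge1$ put $R_j=10^j$ and $y_j=(R_j,0)$. Choose a smooth $V:\RR^2\to[0,M]$ such that:
\begin{itemize}
\item $V(x)=0$ if $|x|\le3$, and $V(x)\ge1$ if $|x|\ge4$;
\item $V(x)=M$ if $|x-y_j|\le R_j/2$ for some $j$;
\item $V(x)\le1$ if $|x-y_j|\ge R_j/2+1$ for all $j$.
\end{itemize}
The essential spectrum of $-\frac12\Delta+V$ lies in $[1,\infty)$. Comparison with the Dirichlet problem on the disc of radius $3$ shows that the bottom $\lambda$ of the spectrum lies in $[0,1)$. So $\lambda$ is a simple isolated eigenvalue with a positive eigenfunction $\psi$ \citep[Chapter XIII]{RS78}, which we normalise in $L^2$.

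Set $b=\nabla\log\psi$. By Harnack's inequality and interior elliptic estimates, each derivative of $\psi$ is bounded by a multiple of $\psi$, so $b$ is smooth. We have $\phi=V-\lambda$, and the diffusion has invariant density $\psi^2$ and a spectral gap. We prove Theorem~\ref{thm:plane} by showing that a bridge which winds around a point $y_j$ with $R_j$ of order $T$ takes exponentially long to unwind.

\section{Discussion}\label{sec:discussion}

Under Assumption~\ref{as:drift} and with fixed end-points, the rule $m\propto T$ of \citet{MJPR} always removes the exponential cost in one dimension, and Theorem~\ref{thm:main} shows how little more can be promised. An extension of their polynomial bounds needs a hypothesis on the large-scale behaviour of the drift. Smoothness is not enough, and in two dimensions neither is a spectral gap. Our examples are not periodic, so they are consistent with the experiments in that paper.

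The obstruction belongs to blocking and not to the bridges themselves. \citet{BJL26} give an exact sampler whose expected work is polynomial in $T$ for fixed end-points and uniformly elliptic diffusions with bounded, boundedly differentiable coefficients. That class contains all our examples.

We do not know whether $T^{\mathcal{O}(\log T)}$ in Theorem~\ref{thm:ergodic} can be replaced by a polynomial. We have also not treated upper bounds for unbounded drifts, or for end-points that move with $T$.

\appendix
\numberwithin{equation}{section}

\section{Estimates on path-space}\label{app:path}

We use two standard consequences of the Cameron--Martin formula.

\begin{lemma}\label{lem:tube}
Let $B$ be a Brownian bridge in $\RR^d$ from $0$ to $0$ on $[0,t]$. Let $\omega(0)=\omega(t)=0$ and $I(\omega)=\frac12\int_0^t|\dot\omega|^2<\infty$. For bounded measurable $U$ and $a>0$,
\begin{align}
 \EE\exp\Big\{-\int_0^tU(B_s)\dd s\Big\}&\ge\exp\Big\{-I(\omega)-\int_0^t\EE\,U(\omega_s+B_s)\dd s\Big\},\label{eq:jensen}\\
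 \PP\big(\sup_s|B_s-\omega_s|\le a\big)&\ge\exp\{-I(\omega)-C_d(1+t/a^2)\},\label{eq:tube}
\end{align}
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
For $F\ge0$ we have $\EE F(B)=e^{-I(\omega)}\EE[F(\omega+B)\exp\{-\int\dot\omega\cdot\mathrm{d}B\}]$. The stochastic integral has mean zero. By the symmetry $B\mapsto-B$ it also has mean zero given $\sup|B|\le a$. Jensen's inequality now gives \eqref{eq:jensen}. Together with the small-ball bound $\PP(\sup|B|\le a)\ge e^{-C_d(1+t/a^2)}$, it gives \eqref{eq:tube}.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:schemes}]
All operators act on mean-zero functions in $L^2(\pi)$. Since $1+\cT\ge1/(1-\rho)$, it suffices to show
\[
 1-3/\kappa\le\rho\le\exp\{-1/(2m^2\kappa)\}.
\]
For the random scheme this follows from $\rho=(1-1/(m\kappa))^m$.

For either deterministic scheme, let $f_0=f,f_1,\dots,f_m$ be the successive images of $f$ under the projections in a sweep. Each $P_i$ has some $f_j$ in its range, so
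\[
 \|f-P_if\|^2\le\|f-f_j\|^2\le m\sum_{l=1}^m\|f_l-f_{l-1}\|^2=m(\|f\|^2-\|f_m\|^2).
\]
Summing over $i$ gives $\|f_m\|^2\le(1-1/(m^2\kappa))\|f\|^2$, and hence the upper bound.

Let $Q_1,Q_2$ be the products of the odd and of the even projections. They are orthogonal projections, so the checkerboard rate is $\|Q_1Q_2\|^2$. For $\|f\|=1$ put $e_l=f-Q_lf$. The factors of $Q_l$ commute, so $\|e_1\|^2+\|e_2\|^2\le\cE(f)$. Therefore
\[
 \|Q_1Q_2\|\ge\langle Q_1f,Q_2f\rangle=1-\|e_1\|^2-\|e_2\|^2+\langle e_1,e_2\rangle\ge1-\tfrac32\cE(f).
\]
Optimising over $f$ and using $x^2\ge2x-1$ gives $\rho\ge1-3/\kappa$ for the checkerboard scheme.

Finally, label the updates in $N+m$ checkerboard sweeps by pairs $(i,s)$, where $i$ is the block, $s\in\{1,\dots,2(N+m)\}$ is the half-sweep, and $i\equiv s \pmod 2$. Sort them by $s-i$, breaking ties by $i$. This preserves the order of any two updates whose block indices differ by at most one, so the product is unchanged. The groups $s-i=0,2,\dots,2N-2$ are $N$ consecutive lexicographic sweeps. Thus the norm of $N+m$ checkerboard sweeps is at most that of $N$ lexicographic sweeps. Taking $N$th roots and letting $N\to\infty$ shows that the lexicographic rate is at least the checkerboard rate.
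\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neck}]
Let $F=\one_{\cS}$. Then $\|F-P_iF\|^2$ is half the probability that a stationary update of block $i$ changes $F$. Hence $\cE(F)\le m\Ps(\cB)$.

Let $\Pi$ be conditional expectation given the knots. It commutes with each $P_i$, so $\Var(\Pi F)\le\kappa\cE(\Pi F)\le\kappa\cE(F)$. Given the knots, the $n$ segments between them are independent. Each segment lies in a block and each block contains two segments, so the Efron--Stein inequality gives $\|F-\Pi F\|^2\le2\cE(F)$. Functions of a single knot show that $\kappa\ge1$. Thus $\Var F\le3\kappa m\Ps(\cB)$, while $\Cb\ge m\kappa/3$ by Lemma~\ref{lem:schemes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For $z\in\RR^{m-1}$, let $F_i(z)$ be the value of $P_if$ at any string that becomes $z$ when its $i$th entry is deleted. Under $\pi$, the string left by this deletion has density
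\begin{equation}\label{eq:hole}
 w_i(z)=w(z)\frac{K_{2\delta}(z_{i-1},z_i)}{K(z_{i-1},z_i)}\ge c\,e^{(z_i-z_{i-1})^2/(4\delta)}w(z),
\end{equation}
by \eqref{eq:gauss}.

Let $P_{i,i+1}$ be conditional expectation given all knots except the $i$th and $(i+1)$th. Whether we insert an entry into $z$ at position $i$ or at position $i+1$, the entries outside these two positions are the same. So $P_{i,i+1}f$ defines the same function of $z$ in both cases. Comparing $F_i$ and $F_{i+1}$ with this function, and using $w\le C\min(w_i,w_{i+1})$, gives
\begin{align*}
 \int(F_i-F_{i+1})^2w&\le C\big(\|P_if-P_{i,i+1}f\|^2+\|P_{i+1}f-P_{i,i+1}f\|^2\big)\le C\|f-P_{i,i+1}f\|^2\\
 &\le C\big(\|f-P_if\|^2+\|f-P_{i+1}f\|^2\big).
\end{align*}
The last step is the perturbation argument of \citet{HS87}. By \eqref{eq:gauss}, the conditional density of the two knots is within a constant factor of a Gaussian density with correlation $1/2$. For that Gaussian, the variance of any function is at most twice the sum of its two expected conditional variances. Each of these three quantities is an infimum of integrals of squares, so it changes by at most a constant factor with the density.

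If $\zeta$ arises by deleting position $I$ of $\xi$ and position $I'$ of $\xi'$, then
\[
 f(\xi)-f(\xi')=(f-P_If)(\xi)+\big(F_I(\zeta)-F_{I'}(\zeta)\big)-(f-P_{I'}f)(\xi').
\]
Telescope the middle term. By Cauchy--Schwarz, the square of the left side is at most
\[
 n\Big\{\sum_i(f-P_if)^2(\xi)+\sum_{i<m}(F_i-F_{i+1})^2(\zeta)+\sum_i(f-P_if)^2(\xi')\Big\}.
\]
Take expectations on $E$ and use the three domination bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\xi\sim\pi$ and $E=\{\xi\notin G\}$. On $E$ some step exceeds $|x_0-x_T|$, so $\xi$, with its end-points, is not monotone. Hence some entry is at least as large as both its neighbours or at least as small as both. Delete the first such entry to obtain $\zeta$. Let $s(z)$ denote the longest step of $z$.

Suppose the deleted entry is at distance $u$ from its nearer neighbour, and its neighbours are at distance $a$ from each other. Two steps $u$ and $u+a$ have been replaced by one step $a$. Since $u^2+(u+a)^2\ge a^2+2u^2$, \eqref{eq:gauss} gives $w(\xi)\le Ce^{-u^2/\delta}w(\zeta)$. Also $u+s(\zeta)>D$ on $E$. Sum over the position of the entry and integrate over $u$. On $E$, the density of $\zeta$ at $z$ is then at most
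\[
 Cn\exp\{-(D-s(z))_+^2/\delta\}\,w(z).
\]

Let $|\zeta_i-\zeta_{i-1}|$ be the first longest step of $\zeta$. Form $\xi'$ by inserting an entry at position $i$, drawn from its conditional law under $\pi$. By \eqref{eq:hole} and a sum over $i$, on $E$ the density of $\xi'$ is at most $w$ times
\[
 Cn^2\sup_{s\ge0}\exp\Big\{-\frac{(D-s)_+^2}{\delta}-\frac{s^2}{4\delta}\Big\}=Cn^2e^{-D^2/(5\delta)}=Cn^{-6/5}.
\]
This is at most $1/8$ for large $n$. Lemma~\ref{lem:transfer} with $\Lambda=Cn$ now gives
\[
 \pi(f^2\one_{G^c})\le2\EE[(f(\xi)-f(\xi'))^2;E]+2\EE[f(\xi')^2;E]\le Cn^2\cE(f)+\tfrac14\pi(f^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Call a pair of positions $0\le i<j\le n$ \emph{close} if $|z_i-z_j|\le D$. Adjacent positions are close, and so is $(0,n)$.

We claim that any close pair with $j-i\ge2$ splits into close pairs $(i,l)$ and $(l,j)$. By symmetry assume $z_i\le z_j$. We need $i<l<j$ with $z_l\in J:=[z_j-D,z_i+D]$, an interval of length at least $D$. Suppose there is no such $l$. Since $z_{i+1}\le z_i+D$, the entry $z_{i+1}$ lies below $J$. Likewise $z_{j-1}$ lies above $J$. Some step therefore jumps over $J$ and exceeds $D$, a contradiction. We take the least admissible $l$.

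Delete the interior of a close pair recursively: first the interior of the longer of its two parts, then the interior of the shorter, and finally $l$. This is the register-saving order of \citet{SU70}. Start from $(0,n)$. At every stage each run is the whole interior of a close pair, so all remaining steps are at most $D$.

We show by induction that there are at most $\log_2(j-i)$ runs inside $(i,j)$ while it is being processed. This is clear if $j-i=1$. During the first phase it follows from the induction hypothesis. During the second there are at most $1+\log_2((j-i)/2)$ runs. After $l$ is deleted there is one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\theta=\theta(nD)$ and $J=[x_0-nD,x_0+nD]$. Strings in $G$ have all their entries in $J$. For $l\ge1$,
\begin{equation}\label{eq:run}
 \int_{J^l}K(u,z_1)K(z_1,z_2)\cdots K(z_l,v)\dd z\le\|K(u,\cdot)\|_2\,\theta^{l-1}\|K(\cdot,v)\|_2\le C\theta^l .
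\end{equation}
If $|u-v|\le D$ then $K(u,v)\ge cn^{-8}$, so the right side is at most $Cn^8\theta^lK(u,v)$.

Let $\xi\sim\pi$. On $\{\xi\in G\}$ let $\xi^{(j)}$ be the string left after $j$ deletions in the order of Lemma~\ref{lem:order}. There are at most $n^{2\log_2n}$ possibilities for the set of deleted positions. For each, integrate out the deleted entries using \eqref{eq:run}, one run at a time. It follows that $\xi^{(j)}$ is $\Gamma\theta^j$-dominated on $\{\xi\in G\}$, where $\Gamma=(Cn^{10})^{\log_2n}$.

Next let $y,z$ be strings with all steps at most $D$, and let $yz$ be their concatenation. Let $u$ be the last entry of $y$, or $x_0$ if $y$ is empty. Let $v$ be the first entry of $z$, or $x_T$ if $z$ is empty. Then $|u-v|\le|u-x_T|+|x_T-x_0|+|x_0-v|\le3D$, so
\begin{equation}\label{eq:concat}
 w(y)w(z)=\frac{K(u,x_T)K(x_0,v)}{K(u,v)}\,\frac{w(yz)}{K_T(x_0,x_T)}\le\frac{Cn^{72}}{K_T(x_0,x_T)}\,w(yz).
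\end{equation}

Take $\xi,\eta\sim\pi$ independent and let $E=\{\xi,\eta\in G\}$. On $E$ form the concatenations
\[
 \chi_j=\eta^{(m-j)}\xi^{(j)}\in\RR^m\quad(0\le j\le m),\qquad
 \zeta_j=\eta^{(m-j)}\xi^{(j+1)}\in\RR^{m-1}\quad(0\le j<m).
\]
Then $\chi_0=\xi$ and $\chi_m=\eta$, and $\zeta_j$ is obtained from each of $\chi_j,\chi_{j+1}$ by one deletion. By independence and \eqref{eq:concat}, all these strings are $\Lambda$-dominated on $E$, with
\[
 \Lambda=Cn^{72}\,\Gamma^2\theta^n/K_T(x_0,x_T).
\]
Lemma~\ref{lem:transfer} and Cauchy--Schwarz give $\EE[(f(\xi)-f(\eta))^2;E]\le Cn^3\Lambda\cE(f)$.

Subtract a constant from $f$ so that $\pi(f\one_G)=0$. The left side then equals $2\pi(G)\pi(f^2\one_G)$. Lemma~\ref{lem:escape} applied to a constant shows that $\pi(G)\ge3/4$. Applied to $f$, it gives
\[
 \tfrac34\Var f\le\tfrac34\pi(f^2)\le C(n^3\Lambda+n^2)\,\cE(f).
\]
Finally, \eqref{eq:run} with $l=m$ gives $\frac34K_T(x_0,x_T)\le C\theta^n$. So $\Lambda\ge c$ and the term $n^2$ can be absorbed.
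\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
Combine Proposition~\ref{prop:upper}, Lemma~\ref{lem:schemes} and \eqref{eq:K} with $\theta\le1$ and $\Cs=\Theta(T)$. If the diffusion is ergodic, $p_T(x_0,x_T)$ converges to the invariant density at $x_T$, which is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
We have
\[
 2\phi(x)=x^2(1+x^2)^{-1-\beta}+(1-\beta x^2)(1+x^2)^{-(3+\beta)/2}.
\]
Since $\beta<1$, this is at least $(1-\beta)x^2(1+x^2)^{-1-\beta}+(1+x^2)^{-(3+\beta)/2}$. Hence $\phi$ lies between two positive multiples of $(1+|x|)^{-2\beta}$.

Let $g(t)=-\log p_t(0,0)=-\log K_t(0,0)$. By the spectral theorem, $K_t(0,0)$ is the Laplace transform of a positive measure on $[0,\infty)$. So $g$ is non-decreasing and concave.

Put $\alpha=(1+\gamma)/2$, so that $2\alpha\beta=1-\gamma$, and let $t$ be large. A Brownian bridge $B$ from $0$ to $0$ on $[0,t]$ leaves $[-t^\alpha,t^\alpha]$ with probability at most $2e^{-2t^\gamma}$. If it does not, then $\int_0^t\phi(B_s)\dd s\ge ct^\gamma$. Thus $g(t)\ge ct^\gamma$. For the reverse bound, apply \eqref{eq:jensen} with $\omega_s=\min(s,t-s)^\alpha$. Then $I(\omega)\le Ct^\gamma$, and for $s\le t/2$,
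\[
 \EE\,\phi(\omega_s+B_s)\le Cs^{-2\alpha\beta}+C\,\PP(|B_s|>s^\alpha/2)\le Cs^{\gamma-1}+Ce^{-s^\gamma/8}.
\]
Integrating, and using symmetry about $t/2$, gives $g(t)\le Ct^\gamma$.

Let $T/8\le u\le T/2$ and $a\in(0,1)$. By concavity, the mean slope of $g$ on $[T-u,T]$ is at most its mean slope on $[au,u]$. Hence, for large $T$,
\[
 g(u)+g(T-u)-g(T)\ge\frac{g(au)-ag(u)}{1-a}\ge\frac{ca^\gamma-Ca}{1-a}\,u^\gamma .
\]
Fix $a$ small. The left side is then at least $cT^\gamma$, and by symmetry this holds for all $u\in[T/8,7T/8]$.

Let $\tau$ be the first zero of $X$ at or after time $u-1$, and let $\PP$ be the law of the unconditioned diffusion. Since $p_t(0,0)$ is non-increasing, the strong Markov property gives
\[
 p_u(0,0)\ge p_{u+1}(0,0)\ge\EE[p_{u+1-\tau}(0,0);\tau\le u]\ge p_2(0,0)\,\PP(\tau\le u).
\]
Therefore
\[
 \Ps(\tau\le u)=\frac{\EE[p_{T-\tau}(0,0);\tau\le u]}{p_T(0,0)}\le C\,\frac{p_u(0,0)\,p_{T-u}(0,0)}{p_T(0,0)}\le Ce^{-cT^\gamma}.
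\]
Cover $[T/8,7T/8]$ by at most $T$ intervals $[u-1,u]$ with $u\in[T/8,7T/8]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For $m\ge2$, let $\cS=\{X_{T/2}>0\}$, which has probability $1/2$, and let $\cB$ be the event in Proposition~\ref{prop:zero}. Two paths that agree outside a block agree somewhere in $[T/8,7T/8]$. If neither is in $\cB$, they have the same sign at $T/2$. Lemma~\ref{lem:neck} gives the lower bound. For $m=1$, since $\inf\phi=0$, the acceptance probability is $p_T(0,0)/q_T(0)\le e^{-cT^\gamma}$. The upper bound follows from Theorem~\ref{thm:ergodic} and Proposition~\ref{prop:zero}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wells}]
Write $\epsilon=\epsilon_j$, $r=r_j$ and $U=V-v_j$. Limits are taken as $j\to\infty$, uniformly in $T\in[T_j,\epsilon^{-1/4}T_j]$, and constants do not depend on $j$. The definitions give
\begin{equation}\label{eq:scales}
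 T^{9/10}\le\epsilon T\le100\,\epsilon^{1/4}r=o(r),\qquad r\le\sqrt\epsilon\,T/100,\qquad r_{j-1}=o(r),\qquad \epsilon r_{j-1}^2\to\infty .
\end{equation}
We have $U\le1/2$ everywhere, $U\ge\epsilon$ on $(-\infty,r]$, and $U\ge-(k-j)\epsilon$ on $(-\infty,r_{k+1}]$ for $k\ge j$.

Let $K^U$ be defined by \eqref{eq:K} with $U$ in place of $\phi$. Let $\nu$ be the measure with density $q_T(0)\exp\{-\int_0^TU(X_s)\dd s\}$ with respect to the Brownian bridge from $0$ to $0$. It is a multiple of $\Ps$ and has total mass $K^U_T(0,0)$. Define
\begin{gather*}
 \cS=\{\max X\ge r\},\qquad \cS_k=\{r_k\le\max X<r_{k+1}\}\quad(k\ge j),\\
 \cB=\cS\cap\{X\text{ spends time at least }T/3\text{ below }r\}.
\end{gather*}
Since blocks have length at most $2T/3$, the sets $\cS,\cB$ satisfy the hypothesis of Lemma~\ref{lem:neck} for every $m\ge2$.

\emph{Step 1: $\cS$ is unlikely, and further wells are negligible.}
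On $[r_k/2,r_k]$ we have $U\ge1/4$. The time $\tau$ that Brownian motion from $0$ spends in this interval before hitting $r_k$ satisfies $\EE e^{-\tau/4}=1/\cosh(r_k/\sqrt8)$. Apply the strong Markov property on hitting $r_k$, and use $\sup_tq_t(r_k)\le1$. This gives
\begin{equation}\label{eq:Sk}
 \nu(\cS_k)\le2\exp\{(k-j)\epsilon T-r_k/\sqrt8\}\le e^{-r_k/4},\qquad k\ge j,
\end{equation}
where the last step uses $r_k\ge10^{k-j}r$ and \eqref{eq:scales}.

Now use \eqref{eq:tube} with a path $\omega$ that rises at unit speed to a height $H$, stays there, and returns at unit speed, and with $a=H/2$. Take $H=2r_{j-1}$, then $H=2r$, and then, for a bridge from $r$ to $r$, $H=2T^{1/3}$. In each case the level part of the tube lies in the flat part of a well. With \eqref{eq:scales} we obtain
\begin{gather}
 K_T^U(0,0)\ge q_T(0)\exp\{-Cr_{j-1}-\epsilon T-CT/r_{j-1}^2\}=e^{-o(r)},\qquad \nu(\cS)\ge e^{-Cr},\notag\\
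 K_t^U(r,r)\ge e^{-CT^{1/3}}\qquad(T/2\le t\le T).\label{eq:loop}
\end{gather}
Compare these with \eqref{eq:Sk} and recall that $r_{j+1}/r\to\infty$. For large $j$,
\begin{equation}\label{eq:step1}
 \Ps(\cS)\le\tfrac12,\qquad \nu(\cS\setminus\cS_j)\le e^{-r}\nu(\cS).
\end{equation}

\emph{Step 2: the cost of reaching the well.}
This cost is of order $r$ on the logarithmic scale, which is much larger than $\epsilon T$. It must therefore be cancelled between $\nu(\cB)$ and $\nu(\cS)$. Let $\sigma_y$ be the hitting time of $y$ by a Brownian motion $W$ started at $0$. For $0\le s\le\epsilon/2$ and $0\le y\le r$ put
\[
 L_s(y)=\EE\exp\Big\{-\int_0^{\sigma_y}(U(W_t)-s)\dd t\Big\}.
\]
Let $u_s$ solve $u_s'=2(U-s)-u_s^2$ on $(-\infty,r]$, with $u_s$ constant and positive on $(-\infty,0]$. Since $\epsilon\le2(U-s)\le1$ on $(-\infty,r]$, we have $\sqrt\epsilon\le u_s\le1$ there. The function $\Psi(x)=\exp\int_0^xu_s$ is bounded on $(-\infty,r]$ and solves $\frac12\Psi''=(U-s)\Psi$. Optional stopping gives $L_s(y)=\exp\{-\int_0^yu_s\}$.

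The difference $\bar u=u_0-u_{\epsilon/2}$ satisfies $\bar u'=\epsilon-(u_0+u_{\epsilon/2})\bar u$. It is at most $\sqrt\epsilon/2$ on $(-\infty,0]$, and its derivative is negative whenever it exceeds that value. So $\bar u\le\sqrt\epsilon/2$ on $[0,r]$. With $L=L_0(r)$, \eqref{eq:scales} yields
\begin{equation}\label{eq:L}
 L_{\epsilon/2}(r)\le e^{\epsilon T/200}L,\qquad L_{\epsilon/2}(r-1)\le e^{1+\epsilon T/200}L .
\end{equation}

\emph{Step 3: the bottleneck.}
Let $\mu(\mathrm{d}t)=\EE[\exp\{-\int_0^{\sigma_r}U(W_s)\dd s\};\sigma_r\in\mathrm{d}t]$, a measure of mass $L$. By Markov's inequality and \eqref{eq:L}, $\mu((T/4,\infty))\le e^{-\epsilon T/8}L_{\epsilon/2}(r)\le L/2$. The strong Markov property gives
\[
 \nu(\cS)=\int_0^TK^U_{T-t}(r,0)\,\mu(\mathrm{d}t),\qquad K^U_s(r,0)=K_s^U(0,r)=\int_0^sK^U_{s-t}(r,r)\,\mu(\mathrm{d}t).
\]
Restrict both integrals to $[0,T/4]$ and use \eqref{eq:loop}. This gives
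\begin{equation}\label{eq:nuS}
 \nu(\cS)\ge\tfrac14L^2e^{-CT^{1/3}}.
\end{equation}

Let $\tilde U=(U-\epsilon/2)\one_{(-\infty,r)}\ge0$, and define $\tilde\nu$ as $\nu$ but with $\tilde U$. On $\cB\cap\cS_j$ we have $\int_0^TU(X_s)\dd s\ge\int_0^T\tilde U(X_s)\dd s+\epsilon T/6$. Stopping at $\sigma_{r-1}$ shows that $K_s^{\tilde U}(0,r)\le L_{\epsilon/2}(r-1)\sup_tq_t(1)$ for all $s>0$, and $\sup_tq_t(1)\le1$. Stopping at $\sigma_r$ and using the symmetry of $K^{\tilde U}$, we get
\[
 \nu(\cB\cap\cS_j)\le e^{-\epsilon T/6}\,\tilde\nu(\cS)\le e^{-\epsilon T/6}L_{\epsilon/2}(r)L_{\epsilon/2}(r-1)\le e^{1-\epsilon T/6+\epsilon T/100}L^2 .
\]
Since $T^{1/3}=o(\epsilon T)$, this combines with \eqref{eq:nuS} and \eqref{eq:step1} to give $\Ps(\cB)/\Ps(\cS)\le e^{-\epsilon T/7}+e^{-r}$. Lemma~\ref{lem:neck} now proves the claim for $m\ge2$.

For $m=1$, note that $\inf V=0$ and $V\ge U$. By \eqref{eq:Sk} and \eqref{eq:scales}, the acceptance probability is at most $e^{-\epsilon T}+\nu(\cS)/q_T(0)\le2e^{-\epsilon T}$.
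\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Use the drift of Section~\ref{sec:plane}. By \eqref{eq:gauss} and contractivity, $K_t\le C$ for $t\ge\delta$. By the spectral gap, $K_t(x,x')\to\psi(x)\psi(x')$ uniformly as $t\to\infty$. In particular $c\le K_T(0,0)\le C$ for large $T$.

Choose $j$ with $T/200<R_j\le T/20$, and write $R=R_j$ and $y=y_j$. The bridge is a loop that almost surely avoids $y$. Let $\cS$ be the event that its winding number about $y$ is positive. By time reversal, $\Ps(\cS)$ is half the probability that the winding number is non-zero. In particular $\Ps(\cS)\le1/2$.

Let $\cB$ be the event that some knot is within $R/4$ of $y$, or that the image of some block has diameter at least $R/4$. Suppose two paths outside $\cB$ agree off one block. On that block both stay in one disc that misses $y$, so they have the same winding number. Thus Lemma~\ref{lem:neck} applies.

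\emph{Lower bound on $\Ps(\cS)$.} The circle with centre $y$ and radius $R$ passes through $0$. Its distance from each disc $\{|x-y_i|\le R_i/2+1\}$ is at least $4$. So $\phi\le1$ within distance $2$ of it. Let $s=2\pi R\le T/3$, and let $\omega^\pm$ traverse the circle from $0$ at unit speed in the two directions. For $|x|\le1$, a Brownian bridge from $0$ to $x$ on $[0,s]$ has the form $B_t+tx/s$. By \eqref{eq:tube}, for each sign it stays within $2$ of $\omega^\pm$ with probability at least $e^{-s/2-C_2(1+s)}$. Whatever the path does on $[s,T]$, the two signs give winding numbers that differ by $2$, so at least one is non-zero. Hence
\[
 2\Ps(\cS)\ge\frac{e^{-3s/2-C_2(1+s)}}{K_T(0,0)}\int_{|x|\le1}q_s(x)K_{T-s}(x,0)\dd x\ge c\,e^{-C_*R},
\]
where $C_*$ is an absolute constant. Only the prefactor $c$ depends on $M$.

\emph{Upper bound on $\Ps(\cB)$.} The density of $\Ps$ with respect to the Brownian bridge is at most $e^{MT}$. So the event concerning diameters has probability at most $Cme^{MT-cR^2}$, which decays faster than any exponential in $T$.

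Now let $|x-y|\le R/4$, $t\ge T/2$ and $u=R/\sqrt M$. We have $\phi\ge M-1$ within $R/4$ of $x$, and $\phi\ge-1$ everywhere. Since $K_{t-u}\le C$,
\[
 K_t(x,0)\le C\,\EE\exp\Big\{-\int_0^u\phi(x+W_v)\dd v\Big\}\le C\big(e^{-(M-1)u}+4e^{u-R^2/(64u)}\big)\le Ce^{-\sqrt MR/128}.
\]
The $i$th knot has density $K_{t_i}(0,x)K_{T-t_i}(x,0)/K_T(0,0)$, and one of $t_i,T-t_i$ is at least $T/2$. Hence $\Ps(\cB)\le CT^3e^{-\sqrt MR/128}$.

Choose $M$ with $\sqrt M/128\ge C_*+2$. Lemma~\ref{lem:neck} gives $C_\delta(T)\ge e^R\ge e^{T/200}$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $r$ be an integer with $1\le r\le n/4$. Let $K_J$ be the operator with kernel $K$ on $L^2(J)$, where $J=[x_0-r,x_0+r]$. It is compact and symmetric with a positive kernel, so it has a unit eigenfunction $\psi_J\ge0$ with eigenvalue $\theta(r)$. Moreover $\psi_J=K_J\psi_J/\theta(r)\le C$, uniformly in $r$. By \eqref{eq:gauss}, $K_{r\delta}(x_0,u)$ and $K_{r\delta}(u,x_T)$ are at least $e^{-Cr}$ for $u\in J$. Hence
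\[
 K_T(x_0,x_T)\ge e^{-Cr}\langle1,K_J^{n-2r}1\rangle\ge e^{-Cr}\langle\psi_J,K_J^{n-2r}\psi_J\rangle\ge e^{-Cr}\theta(r)^n .
\]
Take $r=\lfloor n/\log^2n\rfloor$ and put $a_l=\log\theta(l+1)-\log\theta(l)\ge0$, so that $\sum_la_l<\infty$. For large $n$, Proposition~\ref{prop:upper} and Lemma~\ref{lem:schemes} give
\[
 0\le\frac{\log C_\delta(n\delta)}{n}\le\frac{C}{\log^2n}+\sum_{\lfloor n/\log^2n\rfloor\le l\le n\log n}a_l .
\]
The right side tends to zero, which is the first claim. For the second, divide by $n\log\log n$ and sum over $n$. The first term is summable. For large $l$, the coefficient of $a_l$ is at most
\[
 \sum_{l/\log l\le n\le l\log^3l}\frac1{n\log\log n}\le C,
\]
so the whole sum is finite.

(ii) Let $T_j=(j!)^{1/4}$. Then $\int_{T_{j-1}}^{T_j}\mathrm{d}T/(T\log\log T)\to1/4$. Since $h(T)/T$ is non-increasing, \eqref{eq:test} implies $\sum_jh(T_j)/T_j<\infty$. Put
\[
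 \alpha_j=\max\{8h(T_j)/T_j,\ j^{-2}\},\qquad \epsilon_1=\alpha_1,\qquad\epsilon_j=\max\{\alpha_j,\ \epsilon_{j-1}/2\}.
\]
The sequence $(\alpha_j)$ is non-increasing and summable. So is $(\epsilon_j)$, because $\alpha_j\le\epsilon_{j-1}$ and $\epsilon_j\le\sum_{i\le j}2^{i-j}\alpha_i$. Thus \eqref{eq:seq} holds. Monotonicity and summability give $j\epsilon_j\to0$, so $T_{j+1}=(j+1)^{1/4}T_j\le\epsilon_j^{-1/4}T_j$ for large $j$. For $T\in[T_j,T_{j+1}]$ and every $m\ge1$, Proposition~\ref{prop:wells} now gives $\log\Cb(T,m)\ge\epsilon_jT/8\ge h(T)$.

(iii) Take $\epsilon_j=2^{-j}$. Choose $T_j\in\delta\mathbb{N}$ growing so fast that \eqref{eq:seq} holds and $h(T_j)\le\epsilon_jT_j/8$. Apply Proposition~\ref{prop:wells} at $T=T_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beskos and Roberts(2005)]{BR05}
Beskos, A. and Roberts, G.~O. (2005). Exact simulation of diffusions. \emph{Annals of Applied Probability} 15, 2422--2444.

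\bibitem[Blanchet et~al.(2026)]{BJL26}
Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

\bibitem[Caputo et~al.(2012)]{CLMST12}
Caputo, P., Lacoin, H., Martinelli, F., Simenhaus, F. and Toninelli, F.~L. (2012). Polymer dynamics in the depinned phase: metastability with logarithmic barriers. \emph{Probability Theory and Related Fields} 153. arXiv:1007.4470.

\bibitem[Caputo et~al.(2008)]{CMT08}
Caputo, P., Martinelli, F. and Toninelli, F.~L. (2008). On the approach to equilibrium for a polymer with adsorption and repulsion. \emph{Electronic Journal of Probability} 13. arXiv:0709.2612.

\bibitem[Caraceni and Stauffer(2020)]{CS20}
Caraceni, A. and Stauffer, A. (2020). Polynomial mixing time of edge flips on quadrangulations. \emph{Probability Theory and Related Fields} 176, 35--76.

\bibitem[Hastings(2013)]{H13}
Hastings, M.~B. (2013). Obstructions to classically simulating the quantum adiabatic algorithm. With an appendix by M.~H. Freedman. arXiv:1302.5733.

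\bibitem[Holley and Stroock(1987)]{HS87}
Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics} 46, 1159--1194.

\bibitem[Lacoin and Teixeira(2015)]{LT15}
Lacoin, H. and Teixeira, A. (2015). A mathematical perspective on metastable wetting. \emph{Electronic Journal of Probability} 20. arXiv:1312.7732.

\bibitem[Lacoin and Yang(2022)]{LY22}
Lacoin, H. and Yang, S. (2022). Metastability for expanding bubbles on a sticky substrate. \emph{Annals of Applied Probability} 32. arXiv:2007.07832.

\bibitem[Lollier and Neuman(2026)]{LN26}
Lollier, T. and Neuman, E. (2026). Quantum-enhanced sampling of Schr\"odinger bridges. arXiv:2609.27103.

\bibitem[Mider et~al.(2020)]{MJPR}
Mider, M., Jenkins, P.~A., Pollock, M. and Roberts, G.~O. (2020). The computational cost of blocking for sampling discretely observed diffusions. arXiv:2009.10440.

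\bibitem[Pitt and Shephard(1999)]{PS99}
Pitt, M.~K. and Shephard, N. (1999). Analytic convergence rates and parameterization issues for the Gibbs sampler applied to state space models. \emph{Journal of Time Series Analysis} 20, 63--85.

\bibitem[Reed and Simon(1978)]{RS78}
Reed, M. and Simon, B. (1978). \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press.

\bibitem[Roberts and Sahu(1997)]{RS97}
Roberts, G.~O. and Sahu, S.~K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{Journal of the Royal Statistical Society, Series B} 59, 291--317.

\bibitem[Roberts and Stramer(2001)]{RS01}
Roberts, G.~O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika} 88, 603--621.

\bibitem[Sethi and Ullman(1970)]{SU70}
Sethi, R. and Ullman, J.~D. (1970). The generation of optimal code for arithmetic expressions. \emph{Journal of the ACM} 17, 715--728.

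\bibitem[Shephard and Pitt(1997)]{SP97}
Shephard, N. and Pitt, M.~K. (1997). Likelihood analysis of non-Gaussian measurement time series. \emph{Biometrika} 84, 653--667.

\bibitem[Sinclair(1992)]{S92}
Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combinatorics, Probability and Computing} 1, 351--370.

\end{thebibliography}
\end{document}
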